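# When Is the Oracle Simple? The Value of Adaptivity in Bandits with Non-Cumulative Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a bandit policy is scored by a nonlinear function of the empirical distribution of its rewards, even an oracle that knows the arms can profit from reacting to its own luck. We determine how much it gains over the best single arm, in the worst case over instances with $K$ arms and horizon $T$. Away from critical points, smooth quasiconvex functions of finitely many moments fall into four classes. The gain is respectively negligible, of order $T^{-3/2}$, of order $\log\min\{K,T\}/T$, and of larger order than $1/T$ already for two arms. The last two classes are separated by convexifiability, a notion that goes back to de Finetti and Fenchel. In the last class an explicit modulus gives the rate, which can be as slow as $T^{-1/2}$. As a consequence, we compare regret with pseudo regret without gap assumptions and with the optimal dependence on $K$. We also find the exact constant for mean-variance, and the orders for CVaR and VaR.

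## 1 Introduction

A decision maker pulls one of $K$ arms in each of $T$ rounds and is paid $U(\hat F_T)$, where $\hat F_T$ is the empirical distribution of all the rewards collected. Cassel, Mannor and Zeevi (2018), henceforth CMZ, call such criteria *empirical distribution performance measures* (EDPMs). They measure regret against an oracle that knows the arm distributions. For the average reward this oracle is *simple*, meaning that it pulls one arm throughout. For other criteria it solves a stochastic control problem, and regret analysis relies on replacing it by a simple policy.

**Main research questions.** We study the error in this replacement, which we call the *adaptivity gap*. How much is adaptivity worth to a decision maker who has nothing to learn, and which property of $U$ decides the answer? We allow the arms to be tied or nearly tied, since this is where the oracle has real choices.

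**Main contributions of this paper.** We classify the smooth quasiconvex composite EDPMs by their worst-case adaptivity gap (Theorem 2). In particular, the two-armed gap is $\mathcal O(1/T)$ if and only if $e^{\lambda U}$ is convex for large $\lambda$, both statements being understood on compact sets of moments. Otherwise its order is given by a modulus of the level sets of $U$ (Theorem 1).

CMZ ask whether the factor $K^2$ in their comparison of regret with pseudo regret can be reduced. For convexifiable criteria we replace their $K^2\log(KT)$ by $\log\min\{K,T\}$, uniformly over policies and gaps, and show that this is optimal (Corollary 1). For mean-variance with weight $\rho$ and rewards in $[0,1]$, the adaptivity gap is asymptotic to $\rho\log\min\{K^2,T\}/(4T)$ (Theorem 3). Theorem 4 treats CVaR and VaR, which are not composite.

**Previous works on oracles for path-dependent criteria.** Sani, Lazaric and Munos (2012) use the best single arm as their benchmark for mean-variance. Vakili and Zhao (2016) show that the oracle can beat it. Their Theorem 1 bounds the difference by $\mathcal O(K\log T/T)$, and also by a multiple of $1/T$ that depends on the gaps. For general criteria, the results of CMZ give $\mathcal O(K\sqrt{\log(KT)/T})$. This improves to $\mathcal O(K^2\log(KT)/T)$ under smoothness and a gap condition, once $T$ passes a threshold that depends on the gaps. Nishihara, Lopez-Paz and Bottou (2016) compare oracles in extreme bandits. We know of no earlier matching lower bounds or classification for EDPMs.

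Chen, Epstein and Zhang (2022) study known arms with a utility that depends on the sample mean and on its fluctuation magnified by $\sqrt T$. They relate the asymptotic optimality of one arm to constant risk attitude. Section 4.1 finds a similar phenomenon at a finer scale. The special role of exponential utility is classical (Howard and Matheson, 1972).

The problem of making a quasiconvex function convex by an increasing transformation is due to de Finetti (1949) and Fenchel (1953); see also Avriel (1972), Schaible and Zang (1980), and Connell and Rasmusen (2017). Lemma 2 combines the second-order test from that literature with the co-coercivity of Baillon and Haddad (1977). Lemma 1 concerns an offset process in the sense of Rakhlin and Sridharan (2014). Its proof uses the identity of Welford (1962) and the method of mixtures (de la Peña, Klass and Lai, 2004).

**Organization.** Section 2 describes the two mechanisms behind the gap, and Section 3 sets up the model. Section 4 contains the general results and Section 5 the examples. The appendices contain the full versions of all sketched proofs.

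## 2 A Motivating Example

Suppose we wish to minimize the empirical variance, and all arms have variance $\sigma^2$. If the arm pulled at time $t$ has mean $\theta_t$, then
$$\mathbf E\sum_{t\le T}(X_t-\bar X_T)^2=\sum_{t\le T}\Big(1-\frac1t\Big)\big(\sigma^2+\mathbf E(\theta_t-\bar X_{t-1})^2\big).$$
A single arm gives $(T-1)\sigma^2$. An oracle able to choose $\theta_t=\bar X_{t-1}$ gets about $(T-\log T)\sigma^2$. It profits from many small moves, since a large move would itself add variance.

Now suppose the criterion is a ratio of two averages, and two arms have the same ratio but different denominators. Mixing them costs nothing. After a lucky first half, the oracle can move to the arm with the smaller denominator, which dilutes the luck less. A single large move then earns order $T^{-1/2}$.

In both cases a move has a cost, and it changes the weight that the criterion puts on past noise. The adaptivity gap is set by the balance between these two effects.

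## 3 Problem Formulation

**Model and admissible policies.** Arm $i$ yields independent rewards with distribution $F^{(i)}$ on a Borel set $\mathcal X\subset\mathbb R$. A policy chooses $\pi_t$ from the history $\mathcal H_{t-1}$, which includes its private randomness, and receives $X_t$. It may depend on the arm distributions and on $T$. We write $V_T(\pi)=\mathbf E\,U(\hat F_T)$, and $\pi^i$ for the policy that always pulls arm $i$. Throughout, $K,T\ge2$ and
$$\Lambda=\log\min\{K,T\}.$$

**Composite EDPMs.** Following CMZ, we call $U$ composite if
$$U(F)=h(\mu(F)),\qquad \mu(F)=\int\psi\,dF.$$
Here $\psi:\mathcal X\to\mathbb R^d$ and $h:\operatorname{conv}\psi(\mathcal X)\to\mathbb R$ are bounded and Borel. Let $\mu_i=\mu(F^{(i)})$, $m_t=\mu_{\pi_t}$ and $\xi_t=\psi(X_t)-m_t$. With bars denoting averages over $t\le T$, we have $U(\hat F_T)=h(\bar m+\bar\xi)$.

**Assumptions.** We fix a nonempty open convex set $\mathcal M\subset\operatorname{conv}\psi(\mathcal X)$ on which $h$ is quasiconvex and $C^3$, with nonvanishing gradient $g$ and Hessian $H$. Quasiconvexity says that no mixture beats its best component, which is the standing assumption of CMZ.

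The letters $S,S'$ denote compact convex subsets of $\mathcal M$ with $S\subset\operatorname{int}S'$. Positive constants $c,C$ may depend on the criterion and on these sets, but not on $K$, $T$, the arms or the policy.

**Oracle and adaptivity gap.** The adaptivity gap of an instance is
$$A_T=\sup_\pi V_T(\pi)-\max_iV_T(\pi^i).$$
Let $A_S(K,T)$ be its supremum over instances with $K$ arms and all $\mu_i\in S$. It is nondecreasing in $K$, since arms may be duplicated. We say that the gap *has order* $r(K,T)$ if:

- for every $S$, we have $A_S\le Cr$ for all $K,T$;
- for some $S$ and $T_0$, we have $A_S\ge cr$ for all $K\ge2$ and $T\ge T_0$.

With $u=\max_ih(\mu_i)$, the regret and pseudo regret of CMZ are
$$R_\pi(T)=\sup_{\pi'}V_T(\pi')-V_T(\pi),\qquad \bar R_\pi(T)=u-\mathbf E\,h(\bar m)\ge0 .$$

## 4 Main Results

**Theorem (Informal meta-result).** *The worst-case adaptivity gap is:*

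1. *zero for linear criteria and their exponentials;*
2. *of order $T^{-3/2}$ for other transforms of a linear criterion;*
3. *of order $\Lambda/T$ for other transforms of a convex criterion;*
4. *of larger order than $1/T$, already for two arms, in all remaining cases.*

Theorem 2 makes this precise. Our starting point is the Taylor expansion (see Appendix A)
$$V_T(\pi)=\mathbf E\big[h(\bar m)+g(\bar m)\cdot\bar\xi\big]+\mathcal O(1/T).\tag{1}$$
It gives $V_T(\pi^i)=h(\mu_i)+\mathcal O(1/T)$ and $A_S(K,T)\le C/\sqrt T$. The oracle gains by correlating the gradient $g(\bar m)$ with the noise $\bar\xi$.

### 4.1 Single-Index Criteria

**Definition 1 (Single-index and elementary criteria).** We call $h$ *single-index* if $h(x)=\varphi(a\cdot x)$ on $\mathcal M$, with $a\ne0$ and $\varphi'>0$. We call it *elementary* if, in addition, $\varphi''/\varphi'$ is constant or $a\cdot\psi$ takes only two values.

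**Proposition 1 (Single-index gap).** *If $h$ is elementary, then $A_S(K,T)\le Ce^{-cT}$. If its elementary form holds on all of $\operatorname{conv}\psi(\mathcal X)$, then $A_T=0$ for every instance and horizon. If $h$ is single-index but not elementary, the gap has order $T^{-3/2}$.*

**Proof sketch** (see Appendix B). Up to $\mathcal O(T^{-2})$, a policy is evaluated through an index for each arm. The index corrects the arm's mean by its second moment times $\varphi''/(2T\varphi')$, evaluated near the final average. That average fluctuates by $T^{-1/2}$, so the indices fluctuate by $T^{-3/2}$.

### 4.2 Bounding the Horizon Gap

For $x,y\in\mathcal M$ let
$$\delta(x,y)=g(x)\cdot(x-y),\qquad \gamma(x,y)=|g(x)-g(y)|.$$
Quasiconvexity gives $\delta(x,y)\ge0$ whenever $h(y)\le h(x)$. In the terms of Section 2, $\delta$ is the cost of a move and $\gamma$ is the change of weight. With $0/0=0$, define the modulus
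$$B_S(T)=\sup\Big\{\frac{\gamma(x,y)^2}{\delta(x,y)+\gamma(x,y)/\sqrt T}\ :\ x,y\in S,\ h(x)=h(y)\Big\}.$$

The dependence on $K$ comes from the following lemma.

**Lemma 1 (Offset bound).** *Let $\zeta_t\in\mathbb R^d$ be adapted, with $\mathbf E[e^{v\cdot\zeta_t}\mid\mathcal H_{t-1}]\le e^{\sigma^2|v|^2/2}$ for all $v$. Let $\theta_t$ be predictable, with values in a fixed set of at most $K$ points. Put*
$$Z_T(\theta)=\sum_{t\le T}\big[2(\theta-\theta_t)\cdot\zeta_t-|\theta-\theta_t|^2\big],\qquad G_T=\max_{\theta\in\mathbb R^d}Z_T(\theta).$$
*Then for every $\varepsilon\in(0,1)$,*
$$\mathbf E\,G_T\le\sigma^2\min\Big\{d(1+\log T),\ \frac{2\log K+d\log(1/\varepsilon)}{1-\varepsilon}\Big\}.$$

**Proposition 2 (Horizon gap).** *For every instance in $S$, every policy and every $\varepsilon\in(0,1]$,*
$$\big|V_T(\pi)-\mathbf E\,h(\bar m)\big|\le\varepsilon\bar R_\pi(T)+\frac{C\,(1+B_{S'}(T)\Lambda)}{\varepsilon T}.$$

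**Theorem 1 (The modulus determines the gap).** *We have*
$$cB_S(T)-C\ \le\ T\,A_S(K,T)\ \le\ C+CB_{S'}(T)\,\Lambda .$$
*The lower bound uses two arms with the same value of $U$. Both bounds hold even if $h$ is only $C^2$.*

**Proof sketch** (see Appendix C). For the upper bounds we move the arms and their mixture onto the level set $\{h=u\}$. The pseudo regret then pays for the costs $\delta$, the modulus converts these costs into squared distances between gradients, and Lemma 1 applies. The lower bound uses a policy that switches at most once.

### 4.3 Convexifiable Criteria

**Definition 2 (Convexifiable criteria).** We call $h$ *convexifiable* if for every $S$ there is $\lambda>0$ such that $e^{\lambda h}$ is convex on $S$. Equivalently, for every $S$ there is $\lambda>0$ such that $H+\lambda gg^\top\succeq0$ on $S$.

This holds whenever $\Phi\circ h$ is convex for some $C^2$ function $\Phi$ with $\Phi'>0$. In particular, it holds for single-index criteria.

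**Lemma 2 (Bounded modulus).** *The function $h$ is convexifiable if and only if $\sup_TB_S(T)<\infty$ for every $S$.*

**Proposition 3 (The logarithm is necessary).** *Let $h$ be convexifiable but not single-index. For some $S$, all $K\ge2$ and all large $T$, there is an instance in $S$ with $A_T\ge c\Lambda/T$ whose arms all have the same value of $U$.*

**Proof sketch** (see Appendix D). Some level set of $h$ is curved, and we place the arms along it. At geometrically spaced times $t$, the oracle takes a step of size about $t^{-1/2}$ if the noise so far is favorable. Each such decision earns order $1/T$ and doubles the number of arms needed.

### 4.4 The Classification

**Theorem 2 (Four classes).** *Exactly one of the following holds.*

1. *$h$ is elementary, and $A_S(K,T)\le Ce^{-cT}$ for every $S$.*
2. *$h$ is single-index but not elementary, and the gap has order $T^{-3/2}$.*
3. *$h$ is convexifiable but not single-index, and the gap has order $\Lambda/T$.*
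4. *$h$ is not convexifiable, and $T\,A_S(2,T)\to\infty$ for some $S$.*

*Moreover, the gap has order $T^{-1/2}$ if $\mathcal M$ contains a segment on which $h$ is constant and $g$ is not. Otherwise $A_S(K,T)=o(T^{-1/2})$ for every fixed $S$ and $K$.*

**Proof.** Cases 1 and 2 are Proposition 1. Case 3 follows from Theorem 1, Lemma 2 and Proposition 3. Case 4 follows from Theorem 1 and Lemma 2, since $B_S(T)$ is nondecreasing in $T$.

A segment as described contains a pair with $h(x)=h(y)$, $\delta=0$ and $\gamma>0$. Then $B_S(T)\ge\gamma\sqrt T$ for any $S$ containing the pair, and Theorem 1 and (1) give order $T^{-1/2}$.

Conversely, suppose $B_{S'}(T)\ge c\sqrt T$ along a sequence of horizons. The nearly maximizing pairs have $\gamma\ge c/2$ and $\delta\le C/\sqrt T$. A limiting pair therefore has $h(x)=h(y)$, $\gamma>0$ and $\delta=0$. Every $z\in[x,y]$ satisfies $h(z)\le h(x)$ and $\delta(x,z)=0$, so $h(z)=h(x)$ by Lemma 3(a) in Appendix A. Thus, without such a segment, $B_{S'}(T)=o(\sqrt T)$, and Theorem 1 applies. ∎

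**Corollary 1 (Regret and pseudo regret).** *If $h$ is convexifiable, then for every instance in $S$ and every policy,*
$$|R_\pi(T)-\bar R_\pi(T)|\le C\Big(\sqrt{\bar R_\pi(T)\,\Lambda/T}+\Lambda/T\Big).$$
*In class 3 the term $\Lambda/T$ cannot be improved. In class 4 the inequality fails for some $S$, already with $K=2$.*

**Proof.** By (1), Theorem 1 and Lemma 2, $|\sup_\pi V_T(\pi)-u|\le C\Lambda/T$. Now apply Proposition 2 and optimize over $\varepsilon$. In the lower bounds of Theorem 1 and Proposition 3 all arms are tied. There $\pi^1$ has zero pseudo regret and regret at least $A_T$. ∎

## 5 Illustrative Examples

In this section $\mathcal X=[0,1]$. The table summarizes the results.

| Criterion | Order of the adaptivity gap |
|---|---|
| Average reward, below-target semivariance | $0$ |
| Entropic risk | $T^{-3/2}$ |
| Variance, mean-variance | $\Lambda/T$ |
| Sharpe and Sortino ratios (mean above target) | $\Lambda/T$ |
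| Gain-loss ratio | $T^{-1/2}$ |
| CVaR (densities bounded above and below) | $\Lambda/T$ |
| VaR (densities bounded above and below) | $T^{-1/2}$ |

### 5.1 Composite EDPMs

**Entropic risk** has $\psi(x)=e^{-\theta x}$, $a=-1$ and $\varphi(s)=-\theta^{-1}\log(-s)$. Since $\varphi''/\varphi'=-1/s$ is not constant, it is in class 2.

**Sharpe and Sortino ratios** have $h=(x_1-r)/\sqrt{Q(x)}$, with target $r\in(0,1)$ and regularization $\varepsilon_0>0$. For Sharpe, $\psi=(x,x^2)$ and $Q=\varepsilon_0+x_2-x_1^2$. For Sortino, $\psi=(x,(r-x)_+^2)$ and $Q=\varepsilon_0+x_2$. Let $\mathcal M$ be the part of the interior of the moment set where $x_1>r$. There $h>0$, and $h^2$ is convex because $Q$ is positive and concave. The level sets lie on parabolas, so both ratios are in class 3.

**The gain-loss ratio** has $\psi=(x,(r-x)_+)$ and $h=(x_1-r)/(\varepsilon_0+x_2)$. Its level sets are segments, along which $g=(1,-h)/(\varepsilon_0+x_2)$ varies. Its gap has order $T^{-1/2}$, although it differs from the Sortino ratio only in how it measures the downside.

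**Intermediate rates.** Let $\psi(x)=(\cos2\pi x,\sin2\pi x)$, let $\mathcal M$ be the open unit disc, and let
$$h(x)=\frac{x_2+f(x_1)}{2+x_1},\qquad f(s)=|s|^q,\quad q>2.$$
This function is $C^2$ and quasiconvex. On the level $h=u$ we have $g=(f'(x_1)-u,\,1)/(2+x_1)$. For two points on the same level, $\gamma\asymp|x_1-y_1|$ and
$$\delta(x,y)=\frac{f(y_1)-f(x_1)-f'(x_1)(y_1-x_1)}{2+x_1}\ge c|x_1-y_1|^q,$$
with the same order from above when $x_1=0$. For $S$ a neighborhood of the origin, $B_S(T)\asymp\sup_{s>0}s^2/(s^q+s/\sqrt T)$. Theorem 1 then gives $A_S(2,T)\asymp T^{-q/(2q-2)}$. Thus every exponent in $(1/2,1)$ occurs for a $C^2$ criterion.

**Mean-variance** is $U(F)=\operatorname{mean}(F)-\rho\operatorname{var}(F)$ with $\rho>0$. Like the negative variance, it is convex with parabolic level sets, so it is in class 3. Here we can identify the constant.

**Theorem 3 (Mean-variance).** *As $\min\{K,T\}\to\infty$, the supremum of $A_T$ over all $K$-armed instances on $[0,1]$ is*
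$$(1+o(1))\,\frac{\rho\,\log\min\{K^2,T\}}{4T}.$$

### 5.2 Non-composite EDPMs

For $\alpha\in(0,1)$, let $\mathrm{VaR}_\alpha(F)=\inf\{z:F(z)\ge\alpha\}$ and
$$\mathrm{CVaR}_\alpha(F)=\max_z\int\ell(z,x)\,dF(x),\qquad \ell(z,x)=z-(z-x)_+/\alpha .$$

**Theorem 4 (CVaR and VaR).** *Fix $\beta>1$, and consider arms on $[0,1]$ with densities between $1/\beta$ and $\beta$. Uniformly in $K\ge2$ and for large $T$, the supremum of $A_T$ has order $\Lambda/T$ for $\mathrm{CVaR}_\alpha$ and order $T^{-1/2}$ for $\mathrm{VaR}_\alpha$.*

Theorems 3 and 4 are proved in Appendix E.

## 6 Limitations

**Worst-case instances.** In classes 2 and 3 the instances in our lower bounds depend on $T$. A fixed instance may have a much smaller gap.

**Boundary and critical points.** The classification concerns compact subsets of $\mathcal M$. Its upper bounds never use the inclusion $\mathcal M\subset\operatorname{conv}\psi(\mathcal X)$. They therefore cover all instances when the relevant hypotheses hold on a neighborhood of the closed moment set, as for entropic risk. We do not classify behavior at critical points of $h$.

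## 7 Open Problems and Future Directions

For the intermediate rates in class 4, Theorem 1 leaves a factor $\Lambda$ in the dependence on $K$. Theorem 3 suggests that the sharp constant in class 3 depends on the curvature of the level sets and the covariance of $\psi$, and a general formula would be of interest. It also remains to classify the EDPMs that are not composite.

## References

- Avriel, M. (1972). r-convex functions. *Math. Programming* 2, 309–323.
- Bahadur, R. R. (1966). A note on quantiles in large samples. *Ann. Math. Statist.* 37.
- Baillon, J.-B. and Haddad, G. (1977). Quelques propriétés des opérateurs angle-bornés et n-cycliquement monotones. *Israel J. Math.* 26.
- Cassel, A., Mannor, S. and Zeevi, A. (2018). A general framework for bandit problems beyond cumulative objectives. arXiv:1806.01380.
- Chen, Z., Epstein, L. G. and Zhang, G. (2022). Approximate optimality and the risk/reward tradeoff in a class of bandit problems. arXiv:2210.08077.
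- Connell, C. and Rasmusen, E. B. (2017). Concavifying the quasiconcave. *J. Convex Anal.* 24, 1239–1262.
- de Finetti, B. (1949). Sulle stratificazioni convesse. *Ann. Mat. Pura Appl.* 30.
- de la Peña, V. H., Klass, M. J. and Lai, T. L. (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probab.* 32.
- Fenchel, W. (1953). *Convex Cones, Sets, and Functions.* Lecture notes, Princeton University.
- Howard, R. A. and Matheson, J. E. (1972). Risk-sensitive Markov decision processes. *Management Sci.* 18.
- Nishihara, R., Lopez-Paz, D. and Bottou, L. (2016). No regret bound for extreme bandits. arXiv:1508.02933.
- Rakhlin, A. and Sridharan, K. (2014). Online non-parametric regression. *COLT*.
- Sani, A., Lazaric, A. and Munos, R. (2012). Risk-aversion in multi-armed bandits. *NIPS*.
- Schaible, S. and Zang, I. (1980). On the convexifiability of pseudoconvex $C^2$-functions. *Math. Programming* 19.
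- Vakili, S. and Zhao, Q. (2016). Risk-averse multi-armed bandit problems under mean-variance measure. arXiv:1604.05257.
- Welford, B. P. (1962). Note on a method for calculating corrected sums of squares and products. *Technometrics* 4.

## A Preliminaries

**(F1) Moments.** The $\xi_t$ are bounded martingale differences. Azuma's inequality, applied to each coordinate, gives $\mathbb P(|\bar\xi|>r)\le Ce^{-cr^2T}$ and $\mathbf E|\xi_1+\dots+\xi_n|^p\le Cn^{p/2}$ for $1\le p\le4$.

**(F2) Expansions.** The first- and second-order Taylor formulas at $x\in S$ have remainders $\mathcal O(|w|^2)$ and $\mathcal O(|w|^3)$ whenever $x+w\in\operatorname{conv}\psi(\mathcal X)$. For small $w$ this follows from smoothness, and otherwise from the boundedness of $h$. Since $\bar m\in S$, (F1) yields (1).

**(F3) Nondegenerate arms.** There are distributions $F_x$, $x\in S$, with $\mu(F_x)=x$ and $\operatorname{Cov}_{F_x}(\psi)\succeq cI$.

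To see this, let $P$ be uniform on $d+1$ rewards whose images under $\psi$ are affinely independent. For a small fixed $\varepsilon$, the point $(x-\varepsilon\mu(P))/(1-\varepsilon)$ lies in $\mathcal M$ for all $x\in S$. It therefore equals $\mu(P_x)$ for some $P_x$. Take $F_x=\varepsilon P+(1-\varepsilon)P_x$.

Near a given point we may also take $F_x$ affine in $x$, by interpolating between the vertices of a surrounding simplex. The covariance is then Lipschitz in $x$, and its lower bound is preserved under mixing.

**(F4) Fluctuations.** Let $N$ be a martingale started at zero, with bounded increments and conditional variances bounded below. Then $\mathbf E(N_n)_+\ge\kappa\sqrt n$, where $\kappa>0$ depends only on the two bounds. Indeed, $\mathbf E(N_n)_+=\mathbf E|N_n|/2$, and
$$cn\le\mathbf EN_n^2\le(\mathbf E|N_n|)^{2/3}(\mathbf EN_n^4)^{1/3}\le C(\mathbf E|N_n|)^{2/3}n^{2/3}.$$

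**Lemma 3 (Geometry of the level sets).** *There is a constant $L$ with the following properties.*

*(a) If $x,y\in S'$ and $h(y)\le h(x)$, then $h(x)-h(y)\le L\,\delta(x,y)$.*

*(b) If $x\in S$ and $h(x)\le u\le\max_Sh$, then some $z\in S'$ satisfies $h(z)=u$ and $|z-x|\le L(u-h(x))$.*

**Proof.** Write $n(x)=g(x)/|g(x)|$, and recall that $|g|$ is bounded below on $S'$.

(a) Choose $r>0$ such that the closed $r$-neighborhood of $S'$ lies in $\mathcal M$, and put $s_0=\delta(x,y)/|g(x)|$. If $s_0\ge r$, the claim follows from the boundedness of $h$. Otherwise, for $s\in(s_0,r)$ we have $g(x)\cdot(y+sn(x)-x)>0$. Quasiconvexity then forces $h(y+sn(x))>h(x)$, so $h(x)-h(y)\le Cs$. Let $s\downarrow s_0$.

(b) There are $r,b>0$ such that, for all $x\in S$ and $s\in[0,r]$, we have $x+sn(x)\in S'$ and $\frac d{ds}h(x+sn(x))\ge b$. If $u-h(x)\le br$, the intermediate value theorem gives $z$ on this segment. Otherwise any $z\in S$ with $h(z)=u$ works, provided $L\ge\operatorname{diam}(S)/(br)$. ∎

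## B Proofs of Section 4.1

**Proof of Proposition 1.** Put $Y_t=a\cdot\psi(X_t)$. Extend $\varphi$ from a neighborhood of $a\cdot S$ to a continuous increasing function on $\mathbb R$. By (F1), replacing $U(\hat F_T)$ with $\varphi(\bar Y)$ changes every $V_T(\pi)$ by at most $Ce^{-cT}$. We make this replacement, which is exact when the representation is global.

*Elementary criteria.* If $\varphi''/\varphi'$ is constant, extend $\varphi$ by its formula. The affine case is immediate. Otherwise $\varphi(s)=b_0+b_1e^{ks}$. Successive conditioning places $\mathbf E\prod_te^{kY_t/T}$ between the minimum and the maximum over $i$ of $(\mathbf E_ie^{kY/T})^T$, and simple policies attain both. If $Y$ takes two values, generate the $Y_t$ from common uniform variables. The arm most likely to give the higher value then dominates every policy pathwise.

*A comparison formula.* Now choose a $C^3$ extension with $\varphi'$ positive and constant outside a compact interval. Then $\chi=\varphi''/\varphi'$ is $C^1$, bounded and Lipschitz. Let $p_j,q_j$ be the first two moments of $Y$ under arm $j$, and put
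$$I_j(s)=p_j+\chi(s)q_j/(2T).$$
Fix an arm $i$, take fresh independent samples $Y'_t$ from it, and let
$$W_t=\frac1T\Big(\sum_{s<t}Y_s+\sum_{s>t}Y'_s\Big).$$
Lindeberg's telescoping sum gives $V_T(\pi)-V_T(\pi^i)=\sum_t\mathbf E[\varphi(W_t+Y_t/T)-\varphi(W_t+Y'_t/T)]$. Expanding at $W_t$, and conditioning on $\mathcal H_{t-1}$ and $(Y'_s)_{s>t}$, we obtain
$$V_T(\pi)-V_T(\pi^i)=\frac1T\sum_t\mathbf E\Big[\varphi'(W_t)\big(I_{\pi_t}(W_t)-I_i(W_t)\big)\Big]+\mathcal O(T^{-2}).\tag{2}$$

*Upper bound.* Let $s^*=\max_jp_j$, and let $i$ maximize $I_j(s^*)$. Then $s^*-p_i\le C/T$, and $I_j(s)-I_i(s)\le C|s-s^*|/T$ for all $j$ and $s$.

Put $e=T^{-1}\sum_t(s^*-p_{\pi_t})$, a sum of nonnegative terms. As $\varphi'$ lies between two positive constants,
$$V_T(\pi)\le\varphi(s^*)-c\,\mathbf Ee+C/\sqrt T,\qquad V_T(\pi^i)\ge\varphi(s^*)-C/\sqrt T.$$
We need only consider policies with $V_T(\pi)\ge V_T(\pi^i)$, and these have $\mathbf Ee\le C/\sqrt T$. By (F1), they satisfy $\mathbf E|W_t-s^*|\le C/\sqrt T$ for every $t$. Hence (2) is at most $CT^{-3/2}$.

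*Lower bound.* Choose $x_0\in\mathcal M$ such that $\chi'(s_0)\ne0$ at $s_0=a\cdot x_0$. As in (F3), let arm 1 have moment vector $x_0$ and atoms at three rewards with distinct values of $Y$. The Vandermonde matrix of these values is invertible. Moving mass among the atoms can therefore change $(p_1,q_1)$ by any small prescribed vector.

Fix a small $\eta\ne0$ with the sign of $\chi'(s_0)$, and obtain arm 2 in this way, with
$$q_2-q_1=\eta,\qquad p_2-p_1=-\chi(s_0)\eta/(2T).$$
Both arms lie in a fixed small ball $S$ around $x_0$. For some $b>0$ and a function $\omega$ independent of $T$,
$$T\varphi'(s)\big(I_2(s)-I_1(s)\big)=b(s-s_0)+\omega(s),$$
where $|\omega(s)|\le\varepsilon|s-s_0|+C_\varepsilon|s-s_0|^2$ for every $\varepsilon>0$.

Let $N_t=\sum_{s\le t}(Y_s-p_{\pi_s})$ and take $i=1$. Under every policy, $\mathbf E(W_t-s_0)^2\le C/T$ and $\mathbf E[W_t-s_0\mid\mathcal H_{t-1}]=N_{t-1}/T+\mathcal O(1/T)$. So (2) becomes
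$$V_T(\pi)-V_T(\pi^1)=\frac b{T^3}\sum_t\mathbf E\big[\mathbb 1\{\pi_t=2\}N_{t-1}\big]+o(T^{-3/2}).$$
The sum vanishes for $\pi^2$. Now pull arm 1 for $n=\lfloor T/2\rfloor$ rounds, and move permanently to arm 2 exactly when $N_n>0$. The sum is then $(T-n)\mathbf E(N_n)_+$, which is at least $cT^{3/2}$ by (F4). ∎

## C Proofs of Section 4.2

**Proof of Lemma 1.** Let $w_t=\theta_t+\zeta_t$, and let $\bar w_t$ be the running average. Then
$$Z_T(\theta)=\sum_t\big(|\zeta_t|^2-|w_t-\theta|^2\big)=G_T-T|\theta-\bar w_T|^2.\tag{3}$$
Welford's identity gives $G_t-G_{t-1}=|\zeta_t|^2-(1-1/t)|w_t-\bar w_{t-1}|^2$, with $G_0=0$. The hypothesis implies that $\zeta_t$ is conditionally centered, with second moment at most $d\sigma^2$. Hence
$$\mathbf E[G_t-G_{t-1}\mid\mathcal H_{t-1}]=\frac1t\,\mathbf E\big[|\zeta_t|^2\mid\mathcal H_{t-1}\big]-\Big(1-\frac1t\Big)|\theta_t-\bar w_{t-1}|^2.\tag{4}$$
Summing over $t$ proves the first bound.

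For the second, put $\eta=(1-\varepsilon)/(2\sigma^2)$. For fixed $\theta$, the process $\exp\big(\eta Z_t(\theta)+\eta\varepsilon\sum_{s\le t}|\theta-\theta_s|^2\big)$ is a supermartingale. If $\theta^1,\dots,\theta^K$ are the possible values of $\theta_t$, it follows that
$$\mathbf Ee^{\eta Z_T(\theta)}\le\sum_je^{-\eta\varepsilon T|\theta-\theta^j|^2}.$$
Integrating over $\theta\in\mathbb R^d$ and using (3) gives $\mathbf Ee^{\eta G_T}\le K\varepsilon^{-d/2}$. Jensen's inequality finishes the proof. ∎

**Proof of Proposition 2.** Let $\Delta=u-h(\bar m)\ge0$, so that $\mathbf E\Delta=\bar R_\pi(T)$. Lemma 3(b) gives points $y_1,\dots,y_K\in S'$ and, for each outcome, a point $z\in S'$, all on the level $u$, with
$$|y_i-\mu_i|\le L(u-h(\mu_i)),\qquad|z-\bar m|\le L\Delta .$$
By Lemma 3(a),
$$\delta(z,y_i)\le\delta(z,\mu_i)+C(u-h(\mu_i))\le C\delta(z,\mu_i).$$
Since $\delta(z,\cdot)$ is affine, $T^{-1}\sum_t\delta(z,y_{\pi_t})\le C\delta(z,\bar m)\le C\Delta$. Since $\Delta$ is bounded, we also have
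$$|g(\bar m)-g(z)|\,|\bar\xi|\le C\Delta|\bar\xi|\le\varepsilon\Delta/2+C|\bar\xi|^2/\varepsilon .$$
For some constant $b>0$ and either choice of sign, these two estimates give
$$\pm g(\bar m)\cdot\bar\xi-\varepsilon\Delta\le\pm g(z)\cdot\bar\xi-\frac{\varepsilon b}T\sum_t\delta(z,y_{\pi_t})+\frac C\varepsilon|\bar\xi|^2.\tag{5}$$

Take any $B>B_{S'}(T)$. Two points of $S'$ on the same level satisfy
$$\gamma^2\le B\delta+B\gamma/\sqrt T\le B\delta+\gamma^2/2+B^2/(2T),$$
and so $\delta\ge\gamma^2/(2B)-B/(2T)$.

Put $\theta_t=g(y_{\pi_t})$ and $\lambda=\varepsilon b/(2B)$. The sequence $\theta_t$ is predictable, so $\mathbf E\sum_t\theta_t\cdot\xi_t=0$. Bounding (5) by the maximum over all possible values $\theta$ of $g(z)$, we get
$$T\,\mathbf E\big[\pm g(\bar m)\cdot\bar\xi-\varepsilon\Delta\big]\le\frac C\varepsilon+\frac{bB}2+\mathbf E\max_\theta\sum_t\big[\pm(\theta-\theta_t)\cdot\xi_t-\lambda|\theta-\theta_t|^2\big].$$
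The maximum is $\lambda G_T$ for $\zeta_t=\pm\xi_t/(2\lambda)$. Hoeffding's lemma allows $\sigma\le C/\lambda$ in Lemma 1, so its expectation is at most $C\Lambda/\lambda\le CB\Lambda/\varepsilon$. Let $B\downarrow B_{S'}(T)$ and use (1). ∎

**Proof of Theorem 1.** Proposition 2 with $\varepsilon=1$ gives $V_T(\pi)\le u+C(1+B_{S'}(T)\Lambda)/T$. By (1), $\max_iV_T(\pi^i)\ge u-C/T$. This proves the upper bound.

For the lower bound, take $x,y\in S$ with $h(x)=h(y)=u$ and $\gamma=\gamma(x,y)>0$. Write $\delta=\delta(x,y)$, and use the arms $F_x,F_y$ from (F3). Both simple policies have value $u+\mathcal O(1/T)$.

For an integer $1\le n\le T/2$, let $z=x+(n/T)(y-x)$. Lemma 3(a) gives $u-h(z)\le Ln\delta/T$. Some $x^\circ\in\{x,y\}$ satisfies $|w|\ge\gamma/2$, where $w=g(z)-g(x^\circ)$. Let $n^\circ=n$ if $x^\circ=y$, and $n^\circ=T-n$ otherwise. In both cases $n^\circ\ge n$.

Pull $F_{x^\circ}$ for $n^\circ$ rounds, and let $N=\sum_{t\le n^\circ}\xi_t$. If $w\cdot N>0$, pull the other arm in all remaining rounds, so that $\bar m=z$. Otherwise keep the same arm, so that $\bar m=x^\circ$. As $\bar m$ is known at time $n^\circ$,
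$$T\,\mathbf E[g(\bar m)\cdot\bar\xi]=\mathbf E[g(\bar m)\cdot N]=\mathbf E(w\cdot N)_+ .$$
By (1) and (F4),
$$TA_T\ge\kappa\gamma\sqrt n/2-Ln\delta-C.$$

Put $\varepsilon=\min\{1/2,\kappa/(8L)\}$ and $\nu=\varepsilon\gamma/(\delta+\gamma/\sqrt T)$. Then $\nu^2\le T/4$ and $\nu\delta\le\varepsilon\gamma$. If $\nu\ge1$, choose $n=\lfloor\nu^2\rfloor$. Since $\sqrt n\ge\nu/2$, we get $TA_T\ge\kappa\gamma\nu/8-C$. If $\nu<1$, the same inequality holds because $A_T\ge0$ and $\gamma$ is bounded. Taking the supremum over $x,y$ proves the lower bound. Nothing in this appendix used a third derivative of $h$. ∎

## D Proofs of Section 4.3

For $x\in\mathcal M$ and $v\perp g(x)$, the implicit function theorem gives a curve $y(s)=x+sv+\mathcal O(s^2)$ with $h(y(s))=h(x)$. Taylor's formula shows that
$$\delta(x,y(s))=\tfrac12s^2v^\top H(x)v+\mathcal O(|s|^3),\qquad\gamma(x,y(s))=|s|\,|H(x)v|+\mathcal O(s^2).\tag{6}$$

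**Proof of Lemma 2.** The condition $\sup_TB_S(T)\le B$ says exactly that $\gamma^2\le B\delta$ for all pairs in $S$ on the same level.

Suppose this holds on $S'$, with $B>0$. By (6), $|Hv|^2\le(B/2)v^\top Hv$ at every $x\in S$ and for every $v\perp g$. With $n=g/|g|$ and $s\in\mathbb R$,
$$(v+sn)^\top H(v+sn)\ge\frac2B|Hv|^2-2|s||Hv|-\|H\|s^2\ge-\Big(\frac B2+\|H\|\Big)s^2 .$$
Since $(g\cdot(v+sn))^2=|g|^2s^2$, we have $H+\lambda gg^\top\succeq0$ on $S$ for large $\lambda$.

Conversely, suppose $f=e^{\lambda h}$ is convex on $S'$, and let $b>0$ be a Lipschitz constant for $\nabla f$ there. Take $x,y\in S$ on a level $u$, and put $p=\nabla f(y)-\nabla f(x)$. Choose $s\in(0,1/b]$, independent of the pair, so small that $y-sp\in S'$. Then
$$f(x)+\nabla f(x)\cdot(y-sp-x)\le f(y-sp)\le f(y)-s\nabla f(y)\cdot p+bs^2|p|^2/2 .$$
As $f(x)=f(y)$, this gives $\nabla f(x)\cdot(x-y)\ge s|p|^2/2$. At both points $\nabla f=\lambda e^{\lambda u}g$, so $\delta\ge c\gamma^2$. ∎

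The next lemma is used both here and for CVaR.

**Lemma 4 (Ladder policy).** *Consider a family of arms indexed by small $s\ge0$, and let $s_t$ be the index pulled at time $t$. Let $N_t$ be a function of the history that is a martingale under every policy, with $N_0=0$. Suppose there are constants $u,b_0$ and $b_1,\kappa>0$ such that, uniformly over policies with all $s_t\le T^{-2/5}$, we have $\mathbf E(N_t)_+\ge\kappa\sqrt t$ and*
$$T(V_T(\pi)-u)=b_0+\mathbf E\Big[\bar sN_T-b_1\sum_t(s_t-\bar s)^2\Big]+o(1).\tag{7}$$
*Then for all large $T$ and all $K\ge2$, some instance made of at most $K$ of these arms has $A_T\ge c\Lambda/T$.*

**Proof.** Let $J=\lfloor\log_2\min\{K,T^{1/11}\}\rfloor$. For large $T$, we have $J\ge\max\{1,c\Lambda\}$. For $0\le j<J$, put
$$t_j=4^j\lfloor T/4^J\rfloor,\qquad a_j=a/\sqrt{t_j},\qquad a=\kappa/(8b_1).$$
Use the policy
$$s_t=\sum_{j:\,t_j<t}a_j\,\mathbb 1\{N_{t_j}>0\}.$$
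Its indices are subset sums of the $a_j$, and we let these at most $2^J\le K$ indices form the instance. Each is at most $2a_0\le CT^{-9/22}\le T^{-2/5}$ for large $T$.

Since $t_j\le T/4$,
$$\mathbf E[\bar sN_T]=\sum_ja_j(1-t_j/T)\,\mathbf E(N_{t_j})_+\ge\tfrac34a\kappa J.$$
Set $t_{-1}=0$. For $t_{j-1}<t\le t_j$ we have $|s_t-s_T|\le2a_j$, and $s_t=s_T$ for $t>t_{J-1}$. Therefore
$$\sum_t(s_t-\bar s)^2\le\sum_t(s_t-s_T)^2\le4a^2J.$$
The expectation in (7) is thus at least $\kappa^2J/(32b_1)$. For every simple policy it is zero. ∎

**Proof of Proposition 3.** Convexifiability gives $v^\top Hv\ge0$ for $v\perp g$. Suppose equality always holds. A positive semidefinite matrix $H+\lambda gg^\top$ then annihilates every such $v$, so $Hv=0$. By symmetry, the range of $H$ lies in the span of $g$. Hence $g/|g|$ has zero derivative and is constant on $\mathcal M$. As $\mathcal M$ is convex, $h$ is single-index, contrary to assumption.

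We may therefore choose $x_0\in\mathcal M$ and $v\perp g(x_0)$ with $v^\top H(x_0)v=2$. Write $g,H$ for the values at $x_0$, and put $u=h(x_0)$. Use the arms $F_{y(s)}$ from the affine family in (F3), where $y(s)$ is the level curve through $x_0$ in direction $v$. They all have value $u$, and their covariances are $\Sigma+\mathcal O(s)$ for a fixed $\Sigma$.

Suppose all $s_t\le r=T^{-2/5}$. The vector $w=\bar m+\bar\xi-x_0$ equals $\bar sv+\bar\xi+\mathcal O(r^2)$. By (6) and (F1), we have $\mathbf E|w|^3=\mathcal O(r^3)$ and
$$\mathbf E[g\cdot w]=-\frac1T\,\mathbf E\sum_ts_t^2+\mathcal O(r^3),$$
$$\tfrac12\mathbf E[w^\top Hw]=\mathbf E\big[\bar s^2+\bar s\,Hv\cdot\bar\xi\big]+\frac{\operatorname{tr}(H\Sigma)}{2T}+\mathcal O(r^3).$$
Since $Tr^3\to0$, (F2) gives (7) with $b_0=\operatorname{tr}(H\Sigma)/2$, $b_1=1$ and $N_t=Hv\cdot(\xi_1+\dots+\xi_t)$. As $Hv\ne0$, (F4) supplies $\kappa$, and Lemma 4 applies. ∎

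## E Details of Section 5

### E.1 Mean-variance

**Proof of Theorem 3.** Let $\theta_t$ be the mean of arm $\pi_t$, and let $\zeta_t=X_t-\theta_t$. By (3),
$$TV_T(\pi)=\mathbf E\sum_tU(F^{(\pi_t)})+\rho\,\mathbf EG_T .$$
For a simple policy, $\mathbf EG_T$ is the variance of its arm and lies in $[0,1/4]$. Hoeffding's lemma allows $\sigma^2=1/4$ in Lemma 1. Taking $d=1$ and letting $\varepsilon\to0$ slowly proves the upper bound.

For the lower bound, fix a small $\varepsilon>0$. There is $\varepsilon'\in(0,1/4]$ such that, whenever $|\theta-1/2|\le\varepsilon'$, some distribution on $[0,1]$ has mean $\theta$ and variance
$$1/4-\varepsilon+(\theta-1/2)/\rho\ \ge\ 1/4-2\varepsilon .$$
All these distributions have the same value of $U$. Put
$$k=\min\{K,\sqrt T\},\qquad R=\lfloor\varepsilon'k\rfloor/\sqrt T,\qquad t_0=\lceil1/(\varepsilon R^2)\rceil .$$
Use the arms whose means form the grid of spacing $T^{-1/2}$ on $[1/2-R,1/2+R]$. There are at most $K$ of them, and $\log(T/t_0)=2\log k+\mathcal O_\varepsilon(1)$ as $k\to\infty$.

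Pull the central arm until time $t_0$. Let $\tau$ be the first $t\ge t_0$ with $|\bar X_t-1/2|>R$, capped at $T$. For $t_0<t\le\tau$, pull an arm whose mean is nearest to $\bar X_{t-1}$. After $\tau$, keep the arm of round $\tau$.

For $t_0\le t\le\tau$,
$$\bar X_t-\tfrac12=\Big[\bar X_{t_0}-\tfrac12+\sum_{t_0<s\le t}\frac{\zeta_s}s\Big]+\sum_{t_0<s\le t}\frac{\theta_s-\bar X_{s-1}}s .$$
For large $k$, the last sum is at most $T^{-1/2}\log(T/t_0)\le R/2$ in absolute value. The bracket is a martingale with second moment at most $1/(2t_0)\le\varepsilon R^2/2$. Doob's inequality gives $\mathbb P(\tau<T)\le2\varepsilon$. Since $G_{t_0}\ge0$, (4) and optional stopping yield
$$\mathbf EG_\tau\ge(1/4-2\varepsilon)(1-2\varepsilon)\big(\log(T/t_0)-1\big)-1 .$$

The arm does not change after $\tau$, so
$$G_T\ge Z_T(\theta_\tau)=Z_\tau(\theta_\tau)=G_\tau-\tau(\theta_\tau-\bar X_\tau)^2 .$$
If $\tau>t_0$, then $|\theta_\tau-\bar X_\tau|\le T^{-1/2}+1/\tau$, and the subtracted term is at most $4$. The event $\tau=t_0$ contributes at most $1/4$ to its expectation. Hence
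$$\mathbf EG_T\ge(1/4-2\varepsilon)(1-2\varepsilon)\log k^2-\mathcal O_\varepsilon(1).$$
Let $k\to\infty$ and then $\varepsilon\to0$. ∎

### E.2 Conditional Value at Risk

**Proof of Theorem 4 for CVaR.** Write $z_i$ for the $\alpha$-quantile of arm $i$, and $M(z)=\sum_t\ell(z,X_t)$. Then $TU(\hat F_T)=\max_zM(z)$.

*Upper bound.* Let $Z(z)=M(z)-\sum_t\ell(z_{\pi_t},X_t)$ and $G=\max_zZ(z)$. Then $TV_T(\pi)\le T\max_iU(F^{(i)})+\mathbf EG$, while $V_T(\pi^i)\ge U(F^{(i)})$. So it suffices to show $\mathbf EG\le C\Lambda$.

Fix $z\in[0,1]$ and write $w=z-z_{\pi_t}$. The $t$-th increment of $Z(z)$ is at most $|w|/\alpha$ in absolute value. By the lower bound on the densities, its conditional mean is at most $-w^2/(2\alpha\beta)$. With $\eta=\alpha/(2\beta)$, Hoeffding's lemma gives
$$\mathbf Ee^{\eta Z(z)}\le\exp\Big(-\frac{T\min_i(z-z_i)^2}{8\beta^2}\Big),\qquad\text{so}\qquad\mathbf E\int_0^1e^{\eta Z(z)}dz\le\min\Big\{1,\frac{CK}{\sqrt T}\Big\}.$$

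Let $Q$ be the largest number of rewards in a closed interval of length $T^{-1/2}$. Cover $[0,1]$ by $\lceil\sqrt T\rceil$ cells of that length. The count $n$ of each cell satisfies $\mathbf Ee^n\le e^{(e-1)\beta\sqrt T}$, and an interval meets at most three cells. Hence $\mathbf EQ\le C\sqrt T$.

The function $Z$ is concave, its slope drops by $1/\alpha$ at each reward, and it has a maximizer in $[0,1]$. Within distance $T^{-1/2}$ of that maximizer, $Z\ge G-Q/(\alpha\sqrt T)$. Therefore
$$\eta G\le\frac{\eta Q}{\alpha\sqrt T}+\log\Big(\sqrt T\int_0^1e^{\eta Z(z)}dz\Big).$$
Jensen's inequality gives $\mathbf EG\le C\Lambda$.

*Lower bound.* Choose a smooth $k_1$, compactly supported in $(0,1)$, with $k_1=1$ near $\alpha$ and $\int_0^\alpha k_1=0$. Choose a smooth $k_2$, compactly supported in $(0,\alpha)$, with $\int k_2=1/2$. For small $s$, the distribution function
$$F_s(x)=x-sk_1(x)+s^2k_2(x)$$
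has an admissible density. It equals $x-s$ near $\alpha$, and $\int\ell(\alpha,x)\,dF_s(x)=\alpha/2-s^2/(2\alpha)$.

Suppose all $s_t\le r=T^{-2/5}$, and define
$$N_t=\frac1\alpha\sum_{j\le t}\big(\alpha-s_j-\mathbb 1\{X_j\le\alpha\}\big),\qquad w^*=\bar s+\frac{\alpha N_T}T,$$
$$e(w)=\sum_t\big(\mathbb 1\{X_t\le\alpha+w\}-\mathbb 1\{X_t\le\alpha\}-w\big).$$
For $|w|\le3r$ and large $T$, $e(w)$ is a sum of martingale differences with $\mathbf Ee(w)^2\le T|w|$. Integrating $M'(z)=T(1-\hat F_T(z)/\alpha)$ gives
$$M(\alpha+w)-M(\alpha)=\frac T\alpha\Big(w^*w-\frac{w^2}2\Big)-\frac1\alpha\int_0^we .$$
Moreover, $\mathbf E\int_{-3r}^{3r}|e|\le C\sqrt T\,r^{3/2}\to0$.

By Azuma's inequality, outside an event of probability $Ce^{-cT^{1/5}}$, we have $|w^*|\le3r$ and $\hat F_T(\alpha-3r)<\alpha<\hat F_T(\alpha+3r)$. The latter condition places the maximizers of $M$ within $3r$ of $\alpha$. On the exceptional event all the terms are $\mathcal O(T)$. Thus
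$$TV_T(\pi)=\mathbf EM(\alpha)+\frac T{2\alpha}\mathbf E(w^*)^2+o(1).$$
Here $\mathbf EM(\alpha)=T\alpha/2-\mathbf E\sum_ts_t^2/(2\alpha)$ and $\mathbf EN_T^2/T=(1-\alpha)/\alpha+\mathcal O(r)$. Expanding $(w^*)^2$ gives (7) with $u=\alpha/2$, $b_0=(1-\alpha)/2$ and $b_1=1/(2\alpha)$. Now apply (F4) and Lemma 4. ∎

### E.3 Value at Risk

**Proof of Theorem 4 for VaR.** Let $\hat z$ be the empirical $\alpha$-quantile. Suppose a policy uses only arms whose $\alpha$-quantiles lie in $[z_-,z_+]$. The lower bound on the densities and the Azuma–Hoeffding inequality give, for $x>0$,
$$\mathbb P(\hat z>z_++x)\le e^{-2Tx^2/\beta^2},\qquad\mathbb P(\hat z\le z_--x)\le e^{-2Tx^2/\beta^2}.\tag{8}$$
Applying the first bound to an arbitrary policy, and the second to the arm with the largest quantile, yields $A_T\le C/\sqrt T$.

For the lower bound, take two arms with the same $\alpha$-quantile $z$ and with constant densities $f_1>f_2$ near $z$. Put $N_t=\sum_{s\le t}(\alpha-\mathbb 1\{X_s\le z\})$ and $\bar f=T^{-1}\sum_tf_{\pi_t}$. For fixed $x$,
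$$\sqrt T\big(\hat F_T(z+x/\sqrt T)-\alpha\big)=\bar fx-N_T/\sqrt T+e_T(x),$$
where the martingale remainder satisfies $\mathbf Ee_T(x)^2\le C|x|/\sqrt T$.

The left side is nonnegative exactly when $\sqrt T(\hat z-z)\le x$. Applying this on finer and longer finite grids of $x$ shows that $\sqrt T(\hat z-z)-N_T/(\bar f\sqrt T)\to0$ in probability, as in the representation of Bahadur (1966). By (8), the convergence also holds in $L^1$. Hence
$$V_T(\pi)=z+\mathbf E[N_T/\bar f]/T+o(T^{-1/2}).$$
The expectation vanishes for both simple policies.

Now pull arm 1 for $n=\lfloor T/2\rfloor$ rounds, and move permanently to arm 2 exactly when $N_n>0$. By (F4),
$$\mathbf E[N_T/\bar f]=\Big(\frac T{nf_1+(T-n)f_2}-\frac1{f_1}\Big)\mathbf E(N_n)_+\ge c\sqrt T .$$
Therefore $A_T\ge c/\sqrt T$ for large $T$. ∎
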